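# The Bias That Nonconvex Regularizers Cannot Remove in Low Rank Plus Sparse Matrix Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sagan and Mitchell separate a low rank matrix from sparse corruptions using two concave regularizers, aiming to remove the bias of the convex relaxation without creating bad minimizers. We determine how far these two aims are compatible. Consider $d\times d$ matrices of rank $r$ and incoherence $\mu$, with a fraction $\alpha$ of each row and column corrupted. Distant local minimizers exist unless every ratio of slopes of the two regularizers lies in $[\alpha d,\,d/(\mu r)]$. They are absent if every ratio lies in $[6\alpha d,\,d/(6\mu r)]$. Under Gaussian noise of variance $\nu^2$, excluding them forces a squared error of order $r\nu^2\alpha^2d^2$ at every stationary point, whenever this exceeds the oracle rate by a logarithmic factor. If the scale of the signal is known, nonconvexity improves this by a factor $(\alpha\mu r)^2$ and no more. For strong signals both lower bounds are attained up to a factor $\log d$, the first by the convex relaxation itself.

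**Keywords:** Nonconvex Regularizers, Robust PCA, Spurious Local Minimizers, Lower Bounds

**AMS subject classifications:** 62J07, 62H25, 90C26

## 1 Introduction

Robust principal component analysis (RPCA) splits a data matrix into a low rank part and a sparse set of outliers. The standard estimator penalizes the nuclear norm of the first and the $l_1$ norm of the second. It is convex, but it shrinks every singular value and every outlier, however large. Concave regularizers such as SCAD and the minimax concave penalty (MCP) flatten out and leave large values alone.

In sparse regression this can be done at no cost. Loh and Wainwright showed that, under suitable conditions, all stationary points are accurate [12], and even that there is only one [13]. Sagan and Mitchell [17] name the lack of such results for rank minimization as the gap they aim to fill. They analyze alternating proximal gradient descent (APGD) from a zero start, and for RPCA they state a squared error of order $r\nu^2d\log d$ with no bias term.

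We show that for RPCA the gap cannot be filled with unbiased regularizers. We also find how much bias must be kept in order to fill it.

### 1.1 Summary of Contributions

We observe all entries of $M=L^*+S^*+E\in\mathbb R^{d\times d}$ and consider

$$\min_{\|L\|_\infty\le R,\;S}\;F(L,S)=\Phi(L)+\Psi(S)+\tfrac12\|M-L-S\|_F^2, \tag{1}$$

where $\Phi(L)=\sum_i\phi(\sigma_i(L))$ and $\Psi(S)=\sum_{ij}\psi(|S_{ij}|)$. Unless stated otherwise $R=\infty$. This is the RPCA formulation of [17], with the weights absorbed into $\phi$ and $\psi$.

**Definition 1.** A *regularizer* is a concave, nondecreasing, continuously differentiable function $\phi$ on $[0,\infty)$ such that $\phi(0)=0$, $\phi'(0)>0$, and $t+\phi'(t)$ is strictly increasing. We write $\lambda_L=\phi'(0)$, $\lambda_s=\psi'(0)$, and

$$\rho_L=\phi'(\infty)/\lambda_L,\qquad \rho_s=\psi'(\infty)/\lambda_s .$$

These are the concave amenable regularizers whose proximal subproblems are strictly convex. The numbers $\rho_L$ and $\rho_s$ are the fractions of the convex shrinkage that remain on large values. Call a pair of regularizers *benign* if, on noiseless data, the error of the local minimizers of (1) is bounded independently of the size of the signal. We prove three things.

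1. A benign pair has $\rho_L\rho_s\ge\alpha\mu r$, and every pair with $\rho_L\rho_s\ge36\alpha\mu r$ is benign for suitable weights (Theorem 1 and Corollary 1).
2. Under Gaussian noise, a benign pair is essentially no more accurate than the convex relaxation. The lower bound holds at every stationary point, even when there are no outliers (Theorems 2 and 4).
3. If the regularizers may be tuned to the size of the signal, the error can be reduced by a factor of order $\alpha\mu r$ and no further (Theorems 3 and 4).

**Table 1.** Squared error $\|L-L^*\|_F^2/(r\nu^2)$ for strong signals, up to constants. The oracle value is $d$.

| Requirement | Range | Lower bound | Attained |
|---|---|---|---|
| Benign | $\alpha\gtrsim\sqrt{\log d/d}$ | $\alpha^2d^2$ | $\alpha^2d^2\log d$ |
| Benign at one known scale | $\alpha^2\mu r\gtrsim\sqrt{\log d/d}$ | $(\alpha\mu r)^2\alpha^2d^2$ | $(\alpha\mu r)^2\alpha^2d^2\log d$ |

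### 1.2 Related Works

For the convex relaxation, Chandrasekaran et al. [4] and Hsu, Kakade and Zhang [9] proved exact recovery under deterministic corruptions. In our notation, the condition in [9] amounts to $\alpha d\lesssim\lambda_L/\lambda_s\lesssim d/(\mu r)$. Theorem 1 extends this window to all stationary points of all concave regularizers. Noisy data are treated in [1, 9]. Chen et al. [5] obtain nearly the oracle rate when the outliers have random positions and signs, which we do not assume.

The results of [12, 13], and the low rank analogue of Gui, Han and Gu [8], rest on restricted strong convexity of the loss. The loss in (1) is constant whenever $L+S$ is, so they do not apply. For factorized models, Ge, Jin and Zheng [6] exclude spurious minimizers in RPCA given the rank, a constraint on $S$, and a penalty that enforces incoherence. McRae and Zhang [15] give sharp landscape guarantees for the factorized matrix LASSO. Recent work on nonconvex RPCA studies optimality of the true factors [7], models with rank and cardinality penalties [11], and $l_0$ alternating minimization [14]. We know of no earlier necessary and sufficient condition on the regularizers in (1).

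Minimax lower bounds under mean-shift contamination, such as those of Kotekal and Gao [10], use outliers that hide in the noise. Our bounds have a different source. They hold when the outliers are absent or far above the noise, and they concern the formulation (1). They do not cover methods that change their thresholds as they run, such as [16].

## 2 Stationary Points and the APGD Algorithm

We write $\|\cdot\|$ for the spectral or Euclidean norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. The letters $c,C$ denote positive universal constants. Throughout, $\Delta=L-L^*$.

Let $\operatorname{prox}_\phi(t)$ minimize $\phi(|x|)+\frac12(x-t)^2$, and put $h_\phi(t)=t-\operatorname{prox}_\phi(t)$. The function $h_\phi$ is odd and continuous, and it equals $t$ on $[0,\phi'(0)]$. Beyond that it equals $\phi'(\operatorname{prox}_\phi(t))$, which decreases to $\phi'(\infty)$. In particular $h_\phi(t)/t$ is nonincreasing for $t>0$. The map $\operatorname{prox}_\Psi$ acts on entries, and by von Neumann's trace inequality $\operatorname{prox}_\Phi$ acts on singular values. With full observations and unit steps, APGD is

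$$L^{t+1}=\operatorname{prox}_\Phi(M-S^t),\qquad S^{t+1}=\operatorname{prox}_\Psi(M-L^{t+1}),\qquad S^0=0 .$$

Let $L=\hat U\hat\Sigma\hat V^T$ be a compact SVD and let $Z=M-L-S$. A feasible point $(L,S)$ is *stationary* if

$$|Z_{ij}|\le\lambda_s,\qquad Z_{ij}=\operatorname{sign}(S_{ij})\,\psi'(|S_{ij}|)\ \text{ whenever }S_{ij}\ne0, \tag{2}$$

and $Z=W+N$, where

$$W=\hat U\phi'(\hat\Sigma)\hat V^T+W_0,\qquad \hat U^TW_0=0,\quad W_0\hat V=0,\quad\|W_0\|\le\lambda_L . \tag{3}$$

Here $N_{ij}L_{ij}\ge0$, and $N_{ij}=0$ unless $|L_{ij}|=R$. Each of $\Phi,\Psi$ is a norm minus a continuously differentiable function, so every local minimizer is stationary. Condition (2) says that $Z=h_\psi(M-L)$ entrywise. This is the familiar link between outlier penalties and M-estimators [18].

**Proposition 1.**

(a) Let $L_0=\operatorname{prox}_\Phi(M)$ be feasible, with $\|M-L_0\|_\infty<\lambda_s$. Then $(L_0,0)$ is a local minimizer of (1). APGD reaches it in one iteration and stays there.

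(b) Let $S_0=\operatorname{prox}_\Psi(M)$, with $\|M-S_0\|<\lambda_L$. Then $(0,S_0)$ is a local minimizer of (1).

*Proof.* By concavity,

$$F(L,S)-F(L,0)\ge\big(\psi'(\|S\|_\infty)-\|M-L\|_\infty\big)\|S\|_1 .$$

This is nonnegative near $(L_0,0)$, and $F(L,0)\ge F(L_0,0)$. Also $L^1=L_0$ and $S^1=0$. This proves (a). Part (b) follows in the same way from

$$F(L,S)-F(0,S)\ge\big(\phi'(\|L\|)-\|M-S\|\big)\|L\|_* .\qquad\square$$

## 3 Analysis of the Landscape

### 3.1 Incoherence and Sparsity

Put

$$k=\alpha d,\qquad m=\mu r/d,\qquad\text{so that }\ km=\alpha\mu r .$$

As in [17], we assume $\alpha\mu r\le1/64$. To simplify the examples, we also assume that $\mu\ge2$ and that $k$ and $1/m$ are positive integers.

**Definition 2.** A matrix is *$\alpha$-sparse* if each row and column has at most $\alpha d$ nonzero entries. An *instance* consists of an $\alpha$-sparse matrix $S^*$ and a rank $r$ matrix $L^*$ with compact SVD $U\Sigma V^T$, where every row of $U$ and $V$ has squared norm at most $m$.

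We write $\Omega$ for the support of $S^*$ and $\mathcal T=\{UA^T+A'V^T\}$ for the tangent space at $L^*$. The corresponding orthogonal projections are $\mathcal P_\Omega$ and $\mathcal P_{\mathcal T}$. We often use that an $\alpha$-sparse matrix $A$ has $\|A\|\le k\|A\|_\infty$.

**Definition 3.** The pair $(\phi,\psi)$ is *benign* if $\sup\|L-L^*\|_F<\infty$. The supremum is over all instances, with $E=0$, and all local minimizers $(L,S)$ of (1).

This is a weak requirement, since the bound may depend on $d,\phi,\psi$ in any way. It follows from any guarantee of the type in [12], because such guarantees cover all sufficiently small $E$.

### 3.2 Main Result

**Theorem 1.**

(i) If $(\phi,\psi)$ is benign, then

$$\phi'(\infty)\ge\alpha d\,\psi'(0)\qquad\text{and}\qquad\psi'(\infty)\ge\frac{\mu r}{d}\,\phi'(0). \tag{4}$$

The first inequality is necessary even if we only ask that the limit of APGD have bounded error on noiseless instances.

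(ii) Suppose both inequalities hold with their right sides multiplied by $6$. Then for every instance and every $E$, every stationary point of (1) satisfies

$$\|L-L^*\|_F\le d^{5/2}(\lambda_s+\|E\|_\infty).$$

In particular, $(\phi,\psi)$ is benign.

Thus a pair in which either member is MCP, SCAD or a logarithm is never benign, whatever the weights and even if $k=1$. The factor $d^{5/2}$ serves only to localize the stationary points, and Section 4.3 gives accurate bounds. When the data are fitted exactly, the error term disappears.

**Corollary 1.** Consider minimizing $\Phi(L)+\Psi(S)$ subject to $L+S=L^*+S^*$.

(i) If $\rho_L\rho_s<\alpha\mu r$, the pair is not benign, and for some instance this problem has a local minimizer other than $(L^*,S^*)$.

(ii) If $\rho_L\rho_s\ge36\alpha\mu r$, weight the regularizers so that $\lambda_L/\lambda_s=6\alpha d/\rho_L$. Then the pair is benign, and for every instance $(L^*,S^*)$ is the only stationary point of this problem.

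### 3.3 Proof of Main Result

We use two lemmas, which are proved in Section 3.4. All of our examples share one low rank matrix. Let $u_1,\dots,u_r$ be the normalized indicator vectors of disjoint sets of size $1/m$. Let $w$ be the normalized indicator of a further disjoint set of size $k$. These sets fit because $r/m+k\le d$. For $B>0$ define

$$L_B=\frac Bm\sum_{l=1}^ru_lu_l^T .$$

This matrix has condition number one, and its nonzero entries equal $B$.

**Lemma 1.** Let $L^*=L_B$, $E=0$ and $R\ge2B$.

(a) Let $S^*=2kB\,ww^T$, whose nonzero entries equal $2B$. If $h_\phi(2kB)<k\lambda_s$, then APGD stops at a local minimizer with $\|\Delta\|_F\ge2kB-h_\phi(2kB)$.

(b) Let $S^*=0$. If $h_\psi(B)<m\lambda_L$, then there is a local minimizer with $L=0$.

The next lemma is more general than Theorem 1 needs. Section 4.3 applies it to a regularizer $\phi$ that becomes flat.

**Lemma 2.** Take any instance with $\|L^*\|_\infty\le R$, and any $E$. Either let $\theta=\infty$ and $\Lambda=2$, or let $\theta$ and $R$ be finite and $\Lambda=4+2(\|L^*\|+R/m)/\theta$. If

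$$\phi'(\theta)\ge3\Lambda k\lambda_s\qquad\text{and}\qquad\psi'(\infty)\ge6m\lambda_L,$$

then every stationary point of (1) has $\|\Delta\|_F\le d^{5/2}(\lambda_s+\|E\|_\infty)$.

*Proof of Theorem 1.* As $B\to\infty$, we have $h_\phi(2kB)\to\phi'(\infty)$ and $h_\psi(B)\to\psi'(\infty)$. If an inequality in (4) fails, the corresponding part of Lemma 1 applies for all large $B$, and its error tends to infinity. Part (ii) is Lemma 2 with $\theta=\infty$. $\square$

*Proof of Corollary 1.* Multiplying the inequalities in (4) gives $\rho_L\rho_s\ge km$, so in case (i) one of them fails.

If the first fails, take the instance of Lemma 1(a) with $B$ large. At $L=M$, the matrix $W$ in (3) with $W_0=0$ has $\|W\|_\infty=\phi'(2kB)/k<\lambda_s$. Hence

$$\Phi(M-S)+\Psi(S)\ge\Phi(M)+\big(\lambda_s-\|W\|_\infty-o(1)\big)\|S\|_1\quad\text{as }S\to0,$$

and $(M,0)$ is a local minimizer. If the second fails, take the instance of Lemma 1(b). Then

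$$\Phi(L)+\Psi(M-L)\ge\Psi(M)+\big(\lambda_L-\psi'(B)/m-o(1)\big)\|L\|_*\quad\text{as }L\to0,$$

and $(0,M)$ is a local minimizer for large $B$.

In case (ii), the hypothesis of Theorem 1(ii) holds. For the constrained problem, stationarity means that some $Z=W$ satisfies (2) and (3). Now $S=-\Delta$ off $\Omega$, so the proof of Lemma 2 applies with $\epsilon=0$ and gives $\Delta=0$. A stationary point exists because the objective is coercive. $\square$

### 3.4 Proofs of Supporting Lemmas

*Proof of Lemma 1.* In (a), the nonzero singular values of $M$ are $B/m$ and $2kB\le B/m$. The matrix $L_0=\operatorname{prox}_\Phi(M)$ has entries in $[0,2B]$, and

$$M-L_0=h_\phi(B/m)\sum_lu_lu_l^T+h_\phi(2kB)\,ww^T .$$

The entries of the second term are at most $h_\phi(2kB)/k<\lambda_s$. Those of the first are at most $mh_\phi(B/m)$, which is no larger because $h_\phi(t)/t$ is nonincreasing. So Proposition 1(a) applies, and $w^T\Delta w=2kB-h_\phi(2kB)$.

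In (b), $\|M-\operatorname{prox}_\Psi(M)\|=h_\psi(B)/m<\lambda_L$, so Proposition 1(b) applies. $\square$

The usual way to prove a statement like Lemma 2 is to test stationarity along the segment from $L$ to $L^*$. That segment can pass through matrices of higher rank, where a concave $\Phi$ rises steeply. We instead test one row or column at a time. The error is measured by the Euclidean norm of the vector of row and column $l_1$ norms.

*Proof of Lemma 2.* Write $a=\psi'(\infty)$ and $\epsilon=\lambda_s+\|E\|_\infty$. Boldface denotes the symmetric dilation $\mathbf A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. Let $P=\operatorname{diag}(UU^T,VV^T)$ and $Q=I-P$. Then

$$\|Pe_i\|^2\le m,\qquad \mathbf LQ=\mathbf\Delta Q .$$

By (3), $\mathbf W$ commutes with $\mathbf L$, $\|\mathbf W\|\le\lambda_L$, and

$$G:=\mathbf W\mathbf L=|\mathbf L|\,\phi'(|\mathbf L|)\succeq0,\qquad\text{where }|\mathbf L|=(\mathbf L^2)^{1/2}.$$

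Define nonnegative vectors in $\mathbb R^{2d}$ by

$$x_i=\sum_j|\mathbf\Delta_{ij}|,\qquad y_i=(QGQ)_{ii},\qquad\omega(A)_i=\sum_{j:\ \mathbf S^*_{ij}\ne0}|A_{ij}| .$$

Since $\|P\mathbf\Delta e_i\|\le\sqrt m\,x_i$, we have

$$\|\mathbf\Delta P\|_F\le\sqrt m\,\|x\| . \tag{5}$$

*Step 1: an inequality for each row.* Off $\Omega$ we have $S=E-Z-\Delta$. If also $|\Delta_{ij}|>\epsilon$, then $S_{ij}$ has the sign of $-\Delta_{ij}$, and (2) gives $-Z_{ij}\Delta_{ij}\ge a|\Delta_{ij}|$. For all other entries we use $-Z_{ij}\Delta_{ij}\ge a|\Delta_{ij}|-2\lambda_s|\Delta_{ij}|$. Moreover $N_{ij}\Delta_{ij}\ge0$, because $\|L^*\|_\infty\le R$. Summing along a row of the dilation gives

$$-(\mathbf W\mathbf\Delta)_{ii}\ge ax_i-2\lambda_s\,\omega(\mathbf\Delta)_i-2d\lambda_s\epsilon .$$

The diagonal of the identity $GQ=\mathbf W\mathbf\Delta Q$ reads

$$y_i-(\mathbf W\mathbf\Delta)_{ii}=-(\mathbf W\mathbf\Delta P)_{ii}-(PGQ)_{ii}.$$

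Its right side is at most $\sqrt m\,\|e_i^T\mathbf W\mathbf\Delta P\|+\sqrt m\,\|GQe_i\|$. We combine the last two displays, take Euclidean norms over $i$, and use (5):

$$\|y+ax\|\le m\lambda_L\|x\|+\sqrt m\,\|GQ\|_F+2\lambda_s\|\omega(\mathbf\Delta)\|+2\sqrt2\,d^{3/2}\lambda_s\epsilon . \tag{6}$$

*Step 2: the term $\|GQ\|_F$.* Since $G^2Q=G\mathbf W\mathbf\Delta Q$,

$$\|GQ\|_F^2=\operatorname{tr}(QG\mathbf WQ\mathbf\Delta)+\operatorname{tr}(QG\mathbf WP\mathbf\Delta).$$

From $G\mathbf W=G^{1/2}\mathbf WG^{1/2}$ we get $|(QG\mathbf WQ)_{ij}|\le\lambda_L(y_i+y_j)/2$. So the first trace is at most $\lambda_L\langle x,y\rangle$. By (5), the second is at most $\lambda_L\sqrt m\,\|x\|\,\|GQ\|_F$. Solving the quadratic inequality,

$$\sqrt m\,\|GQ\|_F\le\sqrt{m\lambda_L\langle x,y\rangle}+m\lambda_L\|x\|\le\tfrac14\|y\|+2m\lambda_L\|x\| . \tag{7}$$

*Step 3: the outliers.* The 0–1 matrix of the support of $\mathbf S^*$ has row sums and spectral norm at most $k$. Therefore, for nonnegative vectors $p,q$,

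$$|A_{ij}|\le p_i+q_j\ \text{ for all }i,j\quad\Longrightarrow\quad\|\omega(A)\|\le k(\|p\|+\|q\|). \tag{8}$$

For symmetric $A$, the entries of $A-QAQ=AP+PAQ$ are bounded by $\sqrt m\,\|e_i^TAP\|+\sqrt m\,\|PAQe_j\|$. Hence

$$\|\omega(A-QAQ)\|\le2k\sqrt m\,\|AP\|_F . \tag{9}$$

Split $\mathbf L=\mathbf L_0+\mathbf L_1$, where $\mathbf L_0$ carries the eigenvalues of modulus at most $\theta$. Then

$$\mathbf\Delta=(\mathbf\Delta-Q\mathbf\Delta Q)+Q\mathbf L_0Q+Q\mathbf L_1Q .$$

By (5) and (9), the first term contributes at most $2km\|x\|$ to $\|\omega(\mathbf\Delta)\|$. Since $|\mathbf L_0|\preceq G/\phi'(\theta)$, the entries of the second are bounded by $(y_i+y_j)/(2\phi'(\theta))$. By (8), it contributes at most $k\|y\|/\phi'(\theta)$.

The third term vanishes if $\theta=\infty$. Otherwise $\mathbf L_1=\mathbf L\mathbf L_1^\dagger\mathbf L$, so the third term equals $QKQ$ with $K=\mathbf\Delta\mathbf L_1^\dagger\mathbf\Delta$. We have $\|\Delta\|_\infty\le2R$ and $\|\mathbf\Delta\mathbf L_1^\dagger\|\le1+\|L^*\|/\theta$. Hence

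$$|K_{ij}|\le\frac{\|\mathbf\Delta e_i\|^2+\|\mathbf\Delta e_j\|^2}{2\theta}\le\frac{R(x_i+x_j)}{\theta},\qquad\|KP\|_F\le\Big(1+\frac{\|L^*\|}{\theta}\Big)\sqrt m\,\|x\| .$$

Apply (8) to $K$ and (9) to $K-QKQ$. In both cases we arrive at

$$\|\omega(\mathbf\Delta)\|\le\frac{k}{\phi'(\theta)}\|y\|+\Lambda km\|x\| . \tag{10}$$

*Step 4: conclusion.* The hypotheses give $2k\lambda_s/\phi'(\theta)\le\frac13$, $\ 2\Lambda km\lambda_s\le\frac23m\lambda_L$, and $m\lambda_L\le a/6$. Insert (7) and (10) into (6). Since $x,y\ge0$,

$$\frac{\|y\|+a\|x\|}{\sqrt2}\le\|y+ax\|\le\frac7{12}\|y\|+\frac{11}{18}a\|x\|+2\sqrt2\,d^{3/2}\lambda_s\epsilon .$$

Thus $a\|x\|\le30d^{3/2}\lambda_s\epsilon$. Finally, $a\ge36km\lambda_s\ge36\lambda_s/d$ and $\|\Delta\|_F\le\|x\|$. $\square$

## 4 Results for Specific Models

From now on the entries of $E$ are independent $\mathcal N(0,\nu^2)$ variables. To turn (4) into a statistical lower bound, we must allow thresholds far below the noise level and stationary points of any rank. The next lemma handles both by counting sign patterns, an idea used for low rank matrices in [19]. Scalar functions $g$ act entrywise, and $\bar g(t)=\mathbb E\,g(t+E_{11})$.

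**Lemma 3.** Fix $L^*$ and $S^*$. With probability at least $1-e^{-d}$,

$$\langle g(M-L),Y\rangle\le\langle\bar g(S^*),Y\rangle+b\|Y\|_F\Big(\frac{\|\Delta\|_F}{\nu}+C_1\sqrt{sd\log d}\Big).$$

This holds simultaneously for all $s\ge1$, all $L,Y$ of rank at most $s$, all $b>0$, and all odd continuous $g$ with $|g|\le b$ and total variation at most $4b$. The constant $C_1$ is universal.

*Proof.* For $s\le d$, let $\Xi_s$ be the supremum of

$$\Big|\sum_{ij}Y_{ij}\big(\mathbb 1\{M_{ij}-L_{ij}>t\}-\mathbb P(M_{ij}-L_{ij}>t)\big)\Big|$$

over $t\in\mathbb R$ and $L,Y$ of rank at most $s$ with $\|Y\|_F=1$. Approximating $t$ from above shows that a countable subfamily gives the same supremum. We use three standard facts.

* A system of $n_1$ polynomials of degree at most two in $n_2\le n_1$ variables has at most $(16en_1/n_2)^{n_2}$ sign patterns (Warren's theorem, see [2]).
* The matrices of rank at most $s$ and unit Frobenius norm have a $\frac14$-net of size $36^{(2d+1)s}$ [3, Lemma 3.1]. The supremum of a linear form over them is at most twice its maximum over the net.
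* Let $\Xi=\sup_f\sum_if_i(X_i)$ with independent $X_i$. If for each $f$ the squared lengths of the ranges of the $f_i$ sum to at most one, then $\mathbb P(\Xi\ge\mathbb E\Xi+u)\le e^{-u^2/4}$ [20, Theorem 3.26].

Write $L$ as a product of two factors with $sd$ entries each. By the first fact, for fixed $M$ the indicators take at most $\exp(Csd\log d)$ joint values. When $2sd+1>d^2$, the trivial count $2^{d^2}$ gives the same bound. Symmetrization, the net, and the sub-Gaussian maximal inequality now give $\mathbb E\Xi_s\le C\sqrt{sd\log d}$. By the third fact and a union bound, $\Xi_s\le\frac14C_1\sqrt{sd\log d}$ for all $s$, with probability at least $1-e^{-d}$.

Since $g(z)=g(-\infty)+\int\mathbb 1\{z>t\}\,dg(t)$, we obtain

$$\langle g(M-L)-\bar g(S^*-\Delta),Y\rangle\le4b\,\Xi_s\|Y\|_F .$$

Differentiating the Gaussian density gives $|\bar g'|\le b/\nu$. So $\|\bar g(S^*-\Delta)-\bar g(S^*)\|_F\le b\|\Delta\|_F/\nu$, and the lemma follows. $\square$

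**Lemma 4.** Suppose that the event of Lemma 3 holds, $S^*$ is $\frac\alpha2$-sparse, and $k\ge6C_1\sqrt{d\log d}$. Let $(L,S)$ be stationary with $W=g(M-L)$, where $g$ and $b$ are as in Lemma 3. If $n\ge\frac12\operatorname{rank}L$ of the nonzero singular values of $L$ satisfy $\phi'(\sigma_i(L))\ge kb$, then $\|\Delta\|_F\ge\nu k\sqrt n/4$.

*Proof.* Let $Y=\sum\hat u_i\hat v_i^T$ over these $n$ singular pairs. By (3), $\langle W,Y\rangle\ge nkb$. Since $\bar g(0)=0$, the matrix $\bar g(S^*)$ is $\frac\alpha2$-sparse and has norm at most $kb/2$. Lemma 3 with $s=2n$ gives

$$nkb\le\tfrac12nkb+b\sqrt n\,\|\Delta\|_F/\nu+C_1bn\sqrt{2d\log d}.$$

The last term is at most $nkb/4$. $\square$

### 4.1 Robust PCA with Unknown Scale

**Theorem 2.** Let $\alpha\ge C\sqrt{\log d/d}$. Fix any $L^*$ of rank $r$ and any $\frac\alpha2$-sparse $S^*$, for example $S^*=0$. With probability at least $1-e^{-d}$, for every benign pair, every stationary point of (1) satisfies

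$$\|L-L^*\|_F^2\ge\frac r{32}\min\{\nu^2\alpha^2d^2,\ \sigma_r(L^*)^2\}.$$

The same holds for every pair for which APGD has bounded error on noiseless instances.

*Proof.* By Theorem 1(i), $\phi'\ge k\lambda_s$ everywhere. Apply Lemma 4 with $g=h_\psi$, $b=\lambda_s$ and $n=\operatorname{rank}L$. If $n\ge r/2$, it gives $\|\Delta\|_F^2\ge r\nu^2k^2/32$. If $n<r/2$, the Eckart–Young theorem gives $\|\Delta\|_F^2\ge r\sigma_r(L^*)^2/2$. $\square$

The event does not depend on the regularizers, so choosing them from the data does not help. For a benign pair, the rate $r\nu^2d\log d$ of [17, Theorem 3] is possible only if $\alpha\lesssim\sqrt{\log d/d}$. For constant $\alpha$ and strong signals, the squared error is at least a constant fraction of $\mathbb E\|E\|_F^2$.

### 4.2 Robust PCA with Known Scale

Sagan and Mitchell assume $\|S^*\|_\infty\le2\|L^*\|_\infty$, and their proof places $\lambda_L$ between $\|S^*\|$ and $\sigma_r(L^*)/4$. Such tuning uses the size of the signal, which Definition 3 does not allow. We now grant this knowledge. We also allow an entrywise constraint on $L$, as in [1].

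**Definition 4.** An instance *has scale $B$* if the nonzero singular values of $L^*$ lie in $[B/m,2B/m]$ and the nonzero entries of $S^*$ have modulus in $[B/2,2B]$. A triple $(\phi,\psi,R)$ with $2B\le R\le\infty$ is *benign at scale $B$* if, on all such instances with $E=0$, every local minimizer of (1) has $\|L-L^*\|_F<kB$.

The tolerance $kB$ is the Frobenius norm of a full $k\times k$ block of outliers of size $B$.

**Theorem 3.** Let $\alpha^2\mu r\ge C\sqrt{\log d/d}$ and $B\ge4d\nu$. There is an instance of scale $B$ for which the following holds with probability at least $1-2e^{-d}$. For every triple that is benign at scale $B$, every stationary point of (1) satisfies

$$\|L-L^*\|_F^2\ge c\,r\nu^2(\alpha\mu r)^2\alpha^2d^2 .$$

*Proof.* Put $b=\min\{\lambda_s,B\}$. Lemma 1(a) forces $h_\phi(2kB)\ge kb$, and Lemma 1(b) forces $h_\psi(B)\ge m\lambda_L$.

If $\phi'(kB)<kb$, then $kB+\phi'(kB)<2kB$. This gives $\operatorname{prox}_\phi(2kB)>kB$, so $h_\phi(2kB)\le\phi'(kB)<kb$, a contradiction. Therefore

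$$\phi'(kB)\ge kb,\qquad h_\psi(B)\ge m\lambda_L\ge kmb . \tag{11}$$

Take $L^*=L_B$. Let $S^*$ have $\lfloor k/2\rfloor$ entries equal to $-B/2$ in each row and column of each of the $r$ blocks of $L_B$, and zeros elsewhere. A circulant pattern does this. We work on the event of Lemma 3 intersected with $\{\|E\|_\infty\le B/4\}$, which has the stated probability.

Consider a stationary point. We may assume $\|\Delta\|_F<\nu k\sqrt r/4$, since otherwise the claim holds. As $k\sqrt r\le d$, this gives $\|\Delta\|_F\le B/4$. Hence $\|L\|_\infty<R$ and $\|M-L\|_\infty\le B$.

Let $g$ agree with $h_\psi$ on $[-B,B]$, extended continuously by constants on either side. Then $|g|\le b$, its total variation is at most $4b$, and $W=Z=g(M-L)$.

The singular values of $L$ after the $r$th are at most $B/4$, so $\phi'\ge kb$ at each of them by (11). If $\operatorname{rank}L>2r$, Lemma 4 with $n=\operatorname{rank}L-r$ contradicts our assumption. Hence $\operatorname{rank}L\le2r$.

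Now test with $Y=\sum_lu_lu_l^T=(m/B)L^*$. By (3), $\langle Z,L\rangle\ge0$. Also $\|Z\|_F\le db$, so

$$\langle Z,Y\rangle\ge-\frac mB\langle Z,\Delta\rangle\ge-\frac b\nu\|\Delta\|_F . \tag{12}$$

The function $g$ is nonnegative on $[0,\infty)$ and at least $h_\psi(B)/4$ on $[B/4,\infty)$. Writing $f$ for the density of $E_{11}$, and using $B\ge4\nu$ and (11),

$$\bar g(B/2)=\int_0^\infty g(t)\big(f(t-\tfrac B2)-f(t+\tfrac B2)\big)\,dt\ge\frac{h_\psi(B)}8\ge\frac{kmb}8 .$$

Thus $\langle\bar g(S^*),Y\rangle=-r\lfloor k/2\rfloor\,\bar g(B/2)\le-rk^2mb/24$. Lemma 3 with $s=2r$, together with (12), gives

$$\frac{rk^2m}{24}\le\frac{2\sqrt r\,\|\Delta\|_F}{\nu}+C_1r\sqrt{2d\log d}.$$

Since $k^2m=\alpha^2\mu rd\ge C\sqrt{d\log d}$, we conclude that $\|\Delta\|_F\ge\nu\sqrt r\,k^2m/100$. $\square$

### 4.3 Matching Upper Bounds

Set $\lambda_s=80\nu\sqrt{\log d}$ and $\lambda_L=150k\lambda_s$. We compare two designs.

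* The *convex design* has $\phi(t)=\lambda_Lt$, $\psi(t)=\lambda_st$ and $R=\infty$.
* The *tuned design* has $R=3B$. The slope $\phi'$ equals $\lambda_L$ up to $B/(4m)$ and is zero after $B/(2m)$. The slope $\psi'$ equals $\lambda_s$ up to $B/8$ and equals $900\alpha\mu r\lambda_s$ after $B/4$. Both slopes are linear in between.

**Theorem 4.** Let $\alpha\ge d^{-1/2}$ and $\alpha\mu r\le c$. For each instance specified below, the bound holds at all stationary points with probability at least $1-d^{-5}$.

(i) The convex design is benign. If $\sigma_r(L^*)\ge d^8\nu$, then

$$\|L-L^*\|_F^2\le Cr\nu^2\alpha^2d^2\log d .$$

(ii) If $B\ge d^8\nu$, the tuned design is benign at scale $B$, and on instances of that scale

$$\|L-L^*\|_F^2\le Cr\nu^2\big(d+(\alpha\mu r)^2\alpha^2d^2\log d\big).$$

Part (i) is in the spirit of known convex guarantees and is included for comparison. The proof localizes by Lemma 2 and then uses a dual certificate of the kind constructed in [4, 9].

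*Proof.* The hypotheses make $d$ as large as we need. Lemma 2 applies to the convex design with $\theta=\infty$. It applies to the tuned design with $\theta=B/(4m)$, where $\Lambda\le44$. This proves that the designs are benign in the stated senses.

Let $E'=\mathcal P_{\Omega^c}E$. By Jensen's inequality, $\mathbb E\|E'\|\le\mathbb E\|E\|\le2\nu\sqrt d$. Gaussian tail bounds then give, with the stated probability,

$$\|E'\|\le3\nu\sqrt d,\qquad\|E\|_\infty\le\lambda_s/20,\qquad\|\mathcal P_{\mathcal T}E'\|_\infty\le\lambda_s/20 .$$

Fix a stationary point. Write $\sigma=\sigma_r(L^*)$, $a_L=\phi'(\infty)$ and $a_s=\psi'(\infty)$.

*Step 1: localization.* Lemma 2 gives $\|\Delta\|_F\le D:=2d^{5/2}\lambda_s$. In the tuned design it follows that $\|L\|_\infty<R$ and $\|S-S^*\|_\infty\le B/8$. So in both designs $Z=W$ and $|Z_{ij}|\le a_s$ on $\Omega$. Off $\Omega$, the entry $Z_{ij}$ equals $E_{ij}-\Delta_{ij}$ clipped to $[-\lambda_s,\lambda_s]$.

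Let $U_1,V_1$ hold the top $r$ singular vectors of $L$. Let $L'$ be what remains of $L$ after these components are removed, so that $\|L'\|\le D$. By (3),

$$Z=a_LU_1V_1^T+Z',\quad U_1^TZ'=0,\quad Z'V_1=0,\quad\|Z'\|\le\lambda_L,\quad\langle Z',L'\rangle=\lambda_L\|L'\|_* .$$

Apply the Davis–Kahan theorem to the dilations. It shows that $U_1U_1^T$, $V_1V_1^T$ and $U_1V_1^T$ are within $CD/\sigma$ of $UU^T$, $VV^T$ and $UV^T$ in spectral norm. Also

$$(I-UU^T)(L-L')=(I-UU^T)\Delta V_1V_1^T .$$

Consequently

$$\|Z-a_LUV^T-\mathcal P_{\mathcal T^\perp}Z'\|\le C\lambda_LD/\sigma,\qquad\|\mathcal P_{\mathcal T^\perp}\Delta-L'\|\le CD^2/\sigma .$$

Since $\sigma\ge d^8\nu$, we have $Cd\lambda_LD^2/\sigma\le\nu^2$. So every $\Gamma\in\Delta+\mathcal T$ with $\|\Gamma\|_F\le2D$ satisfies

$$\langle Z-a_LUV^T,\Gamma\rangle\ge\lambda_L\|\mathcal P_{\mathcal T^\perp}\Gamma\|_*-\nu^2 . \tag{13}$$

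*Step 2: the certificate.* If $A$ is supported on $\Omega$, each of $UU^TA$, $AVV^T$ and $UU^TAVV^T$ has entries bounded by $km\|A\|_\infty$. So $\mathcal P_{\mathcal T}\mathcal P_\Omega$ has norm at most $3km$ with respect to $\|\cdot\|_\infty$. On $\mathcal T$ it is self-adjoint, so there its norm with respect to $\|\cdot\|_F$ equals its spectral radius, which is at most $3km$ as well. The equation

$$\Delta_0=\mathcal P_{\mathcal T}\mathcal P_\Omega\Delta_0+\mathcal P_{\mathcal T}(E'+\mathcal P_\Omega Z)-a_LUV^T$$

therefore has a solution $\Delta_0\in\mathcal T$. For small $c$ it satisfies

$$\|\Delta_0\|_\infty\le\lambda_s/4,\qquad\|\Delta_0\|_F\le2\sqrt{2r}\,\big(3\nu\sqrt d+ka_s+a_L\big). \tag{14}$$

Put $Z_0=E'-\Delta_0+\mathcal P_\Omega(\Delta_0+Z)$. Then $\mathcal P_{\mathcal T}Z_0=a_LUV^T$ and

$$\|\mathcal P_{\mathcal T^\perp}Z_0\|\le3\nu\sqrt d+2k\lambda_s\le\lambda_L/2 .$$

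*Step 3: comparison.* Let $\Gamma=\Delta-\Delta_0$. By (13),

$$\langle Z-Z_0,\Gamma\rangle\ge\tfrac12\lambda_L\|\mathcal P_{\mathcal T^\perp}\Gamma\|_*-\nu^2 .$$

On $\Omega$ we have $Z_0=Z$. Off $\Omega$, the entries of $Z_0$ are at most $\lambda_s/2$ in modulus, and $Z$ is the clipped value of $Z_0-\Gamma$. Hence

$$\sum_{(i,j)\notin\Omega}\min\{\Gamma_{ij}^2,\ \tfrac12\lambda_s|\Gamma_{ij}|\}+\tfrac12\lambda_L\|\mathcal P_{\mathcal T^\perp}\Gamma\|_*\le\nu^2 .$$

Since $\lambda_L\ge\lambda_s>2\nu$, both $\|\mathcal P_{\Omega^c}\Gamma\|_F$ and $\|\mathcal P_{\mathcal T^\perp}\Gamma\|_F$ are at most $\nu$. Therefore

$$\|\Gamma\|_F\le2\nu+\|\mathcal P_\Omega\mathcal P_{\mathcal T}\Gamma\|_F\le2\nu+\sqrt{3km}\,\|\Gamma\|_F,$$

so $\|\Gamma\|_F\le4\nu$. Both bounds now follow from (14), because $(a_L,a_s)$ equals $(\lambda_L,\lambda_s)$ in the convex design and $(0,\,900\alpha\mu r\lambda_s)$ in the tuned design. $\square$

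## 5 Conclusions

In low rank plus sparse separation, the product of the two bias fractions can be lowered to order $\alpha\mu r$ before distant local minimizers appear, and no further. Under Gaussian noise this gives essentially no gain over the convex relaxation when the scale is unknown. When the scale is known, it reduces the error by one factor of $\alpha\mu r$. In the ranges of Table 1, any guarantee of the oracle rate for (1) must therefore rely on how a stationary point is selected, for example through the initialization.

Several gaps remain. The constant in Theorem 1 is located only between 1 and 6. The upper bounds lose a factor $\log d$ and assume a polynomially large signal. The tuned upper bound uses a finite $R$, although Theorem 3 holds with or without that constraint. Partial observations are not treated here.

## References

[1] A. Agarwal, S. Negahban, M. J. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Ann. Statist.*, 2012.

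[2] N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*, 1995.

[3] E. J. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, 2011.

[4] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 2011.

[5] Y. Chen, J. Fan, C. Ma, Y. Yan. Bridging convex and nonconvex optimization in robust PCA: noise, outliers, and missing data. *Ann. Statist.*, 2021.

[6] R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. *ICML*, 2017.

[7] P. Gong, L. Lai, J. Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333.

[8] H. Gui, J. Han, Q. Gu. Towards faster rates and oracle property for low-rank matrix estimation. *ICML*, 2016.

[9] D. Hsu, S. M. Kakade, T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inform. Theory*, 2011.

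[10] S. Kotekal, C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

[11] W. Li, W. Bian, K.-C. Toh. Robust principal component analysis with rank and cardinality regularization under matrix factorization. arXiv:2603.03107.

[12] P.-L. Loh, M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.*, 2015.

[13] P.-L. Loh, M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.*, 2017.

[14] Z.-K. Lyu, X. Liu, Q.-Y. Shu, L. Wang, W. Zhang. Robust principal component analysis via $\ell_0$ alternating minimization. arXiv:2610.41492.

[15] A. D. McRae, R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

[16] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, P. Jain. Non-convex robust PCA. *NIPS*, 2014.

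[17] A. Sagan, J. E. Mitchell. Provable low rank plus sparse matrix separation via nonconvex regularizers. arXiv:2109.12713.

[18] Y. She, A. B. Owen. Outlier detection using nonconvex penalized regression. *J. Amer. Statist. Assoc.*, 2011.

[19] N. Srebro, N. Alon, T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*, 2004.

[20] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.
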